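# Sharp Threshold for Multi-Task Support Union Recovery When Each Task Is Only Separately Incoherent

Claude

*Autonomous unpublished manuscript*

## Abstract

Support union recovery is studied for $K$ linear regressions whose Gaussian designs are independent and have different, unknown covariances. Wang, Liang and Xing (2013) showed that the $l_1/l_2$-regularized Lasso can divide the sample size per task by $K$, under an incoherence condition that couples the $K$ covariances. We ask what remains of this gain if each task merely satisfies the irrepresentable condition of the ordinary Lasso, with constant $\alpha<1$. The worst-case gain turns out to be $\min\{K,\alpha^{-2}\}$.

More precisely, suppose that the tasks share $s_0$ of the $p$ variables, that each has $t$ private ones, that $\alpha^2\ge1/K$, and that the sparsity is $p^{o(1)}$. The threshold is then $n=2(t+\alpha^2s_0)\log p$, whereas $2(t+s_0/K)\log p$ suffices for equal covariances. Above the threshold, the $l_1/l_q$-regularized Lasso succeeds with $q$ just below $\log K/\log(\alpha K)$. Below it, every row-norm penalty fails, and so does every polynomial of degree $o(s_0)$ on an associated testing problem. Exhaustive search succeeds with an arbitrarily small fraction of these samples.

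## 1. Introduction

In sparse linear regression one observes $Y=X\beta+W$ with $X\in\mathbb R^{n\times p}$ and seeks the support $S$ of $\beta$, of size $s$. The Lasso finds $S$ under the *irrepresentable condition*: when any irrelevant variable is regressed on the relevant ones, the coefficients have $l_1$ norm at most $\alpha<1$ (Zhao and Yu, 2006). For Gaussian designs, order $s\log p$ samples then suffice (Wainwright, 2009).

Related regressions can be solved together by block regularization. Obozinski et al. (2011) analyzed the $l_1/l_2$ penalty when all tasks use one design matrix. In the *multivariate multi-response (MVMR) model*, each task has its own design:
$$Y^{(k)}=X^{(k)}\beta^{*(k)}+W^{(k)},\qquad k=1,\dots,K. \tag{1}$$
This model was studied by Negahban and Wainwright (2011), Jalali et al. (2011), Lounici et al. (2011) and Wang et al. (2013). The last of these papers obtained a threshold of order $\psi(B^*,\Sigma^{(1:K)})\log(p-s)$ for the $l_1/l_2$ penalty, where $\psi$ can be as small as $s/K$.

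Condition (C1) of Wang et al. takes the entrywise maximum over tasks of the coefficients described above, and only then their $l_1$ norm. For equal covariances this is the irrepresentable condition. For different covariances it can be $K$ times stronger, because an irrelevant variable may imitate different relevant variables in different tasks. This suggests a question. *If the Lasso can solve each task alone, can the tasks be solved together with $K$ times fewer samples each?*

### 1.1 Main Contributions

Our answer consists of one achievability result and two converses. Consider tasks with $s_0$ shared variables and $t$ private variables each, and let
$$\psi^*=t+\max\{\alpha^2,1/K\}\,s_0 .$$

Theorem 1 gives a sample size for the $l_1/l_q$-regularized Lasso that is valid for arbitrary regression matrices. When $\log s=o(\log p)$, a suitable $q$ brings it down to $2\psi^*\log p$.

Theorem 2 shows that no penalty given by a norm on the rows does better. It also shows that the $l_1/l_2$ penalty can fail at every sample size once $\alpha^2>1/K$.

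Theorem 3, our main result, shows that the obstruction goes beyond convex penalties. For $\alpha^2\ge1/K$ it gives a lower bound against polynomials of degree $o(s)$ at the same threshold, including the constant. The hard covariances have bounded condition number, and exhaustive search needs far fewer samples on them (Proposition 1).

Theorem 3 is an unconditional statement about polynomials. For general efficient algorithms it is evidence of a standard kind, not a proof; Wein (2025) surveys the scope and limitations of such evidence.

### 1.2 Comparison to Previous Results

The guarantees for model (1) cited above rest on conditions that couple the tasks. For example, Jalali et al. (2011) require the sum over tasks of the $l_1$ norms above to be less than one, and Lounici et al. (2011) use a joint restricted eigenvalue. To our knowledge, the sample complexity under separate irrepresentable conditions has not been determined before.

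Wang et al. (2013) associate the gain of $K$ with designs that are differently distributed. Our results separate two effects. Independence of the designs produces the gain, while differences among their distributions can cap it at $\alpha^{-2}$, however large $K$ is.

The closest lower bounds concern a single task. Bandeira et al. (2022) treat isotropic designs, and we borrow their idea of conditioning before a low-degree calculation. Kelner et al. (2024) and Buhai et al. (2024) give evidence that nearly $s^2$ samples are needed for certain ill-conditioned designs, on which the Lasso itself fails. In our instances the Lasso solves every task at its usual sample size, and only the sharing is hard.

### 1.3 Relationship to Sparse Canonical Correlation Analysis

Our hard instances contain a set $F$ of irrelevant variables. In every task, the contribution of the private variables is close to the sum of the variables in $F$. The data therefore look as if all tasks had one common support $T\supset F$.

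To see through this, one must find a sparse canonical correlation between the variables inside and outside $T$. That problem has computational barriers at polynomial scales (Gao et al., 2017; Laha and Mukherjee, 2021). Here the response reveals a constant fraction of one canonical direction, which moves the barrier to the scale $s\log p$ and determines its constant.

Perturbing the coefficients and the covariance together is a device from lower bounds for confidence intervals (Cai and Guo, 2017). Xie and Huang (2026) use it in a low-degree bound for testing linear functionals.

## 2. Problem Formulation and Notations

In (1), the $n$ rows of $X^{(k)}$ are i.i.d. $\mathcal N(0,\Sigma^{(k)})$, where $\Sigma^{(k)}$ is unknown and has unit diagonal. The noise is $W^{(k)}\sim\mathcal N(0,\sigma^2I_n)$. All designs and noise vectors are independent.

The matrix $B^*\in\mathbb R^{p\times K}$ has columns $\beta^{*(k)}$ and rows $B_j^*$. Its support union is $S=\{j:B_j^*\neq0\}$, and $s=|S|$. For a norm $\Omega$ on $\mathbb R^K$ we consider
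$$\min_{B\in\mathbb R^{p\times K}}\ \frac1{2n}\sum_{k=1}^K\|Y^{(k)}-X^{(k)}\beta^{(k)}\|_2^2+\lambda_n\sum_{j=1}^p\Omega(B_j). \tag{2}$$
The choice $\Omega=\|\cdot\|_q$ is the $l_1/l_q$-regularized Lasso. Throughout, $K$ and $\sigma>0$ are fixed while $s,p\to\infty$. "With high probability" means with probability tending to one.

### 2.1 Notations

We write $\|\cdot\|_{\rm op}$ for the spectral norm and $1_F$ for the indicator vector of a set $F$. We put $q'=q/(q-1)$ and $b^*_{\min}=\min_{a\in S}\|B_a^*\|_2$. The largest absolute row sum of the matrices $(\Sigma^{(k)}_{SS})^{-1}$ is denoted by $D_{\max}$; it is at least one.

Let $A^{(k)}=\Sigma^{(k)}_{S^cS}(\Sigma^{(k)}_{SS})^{-1}$, with rows $A^{(k)}_j$, and define
$$\Lambda_q=\max_{j\in S^c}\ \max_{\|u\|_q=1}\ \sum_{a\in S}\big\|(u_kA^{(k)}_{ja})_{k\le K}\big\|_q .$$
Then $\Lambda_1=\max_{j,k}\|A_j^{(k)}\|_1$ is the largest single-task irrepresentable constant. At the other end, $\Lambda_\infty=\max_j\sum_a\max_k|A^{(k)}_{ja}|$ is the constant in (C1) of Wang et al. Bounding the inner norm by $\max_k|A_{ja}^{(k)}|$, or by the $l_1$ norm, gives
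$$\Lambda_q\le\min\{\Lambda_\infty,\ K^{1/q'}\Lambda_1\}. \tag{3}$$
If the covariances are equal, then $\Lambda_q=\Lambda_1$ for every $q$.

For $1<q\le2$ and $a\in S$, let $Z_a^*$ be the gradient of $\|\cdot\|_q$ at $B_a^*$:
$$Z^*_{ak}=\operatorname{sign}(B^*_{ak})\,\big(|B^*_{ak}|/\|B_a^*\|_q\big)^{q-1}.$$
With $Z^*_{Sk}$ denoting the $k$th column of this matrix, set
$$\psi_q=\max_{k\le K}\ Z^{*T}_{Sk}\big(\Sigma^{(k)}_{SS}\big)^{-1}Z^*_{Sk}.$$
Thus $\psi_2$ is the function $\psi(B^*,\Sigma^{(1:K)})$ of Wang et al.

## 3. Main Results

### 3.1 Achievability and Converse

The achievability result uses the following conditions.

- **(A1)** $\Lambda_q\le1-\gamma$ for a constant $\gamma\in(0,1]$.
- **(A2)** The eigenvalues of every $\Sigma_{SS}^{(k)}$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$.
- **(P1)** $n\lambda_n^2/\log p\to\infty$.
- **(P2)** $\lambda_n(D_{\max}+s/\sqrt n)=o(b^*_{\min})$.

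**Theorem 1.** *Fix $q\in(1,2]$ and $v>0$, and assume (A1), (A2), (P1) and (P2). Suppose that either*

*(a) $n\ge2(1+v)\gamma^{-2}\psi_q\log p$, or*

*(b) $\log s=o(\log p)$, $\max_k\|\Sigma^{(k)}\|_{\rm op}=O(1)$, and $n\ge2(1+v)\psi_q\log p$.*

*Then with high probability the $l_1/l_q$-regularized Lasso has a unique solution $\hat B$, its support union is $S$, and $\max_j\|\hat B_j-B_j^*\|_2=o(b^*_{\min})$.*

The converses concern a class in which the relevant variables are uncorrelated. Fix $K\ge2$ and $\alpha\in(0,1)$. Let $\mathcal M(\alpha;s_0,t)$ consist of the models with the following two properties.

- For every $k$, $\Sigma^{(k)}_{SS}=I$ and $\|\Sigma^{(k)}\|_{\rm op}\le2$. Moreover $\Lambda_1\le\alpha$.
- The nonzero rows of $B^*$ are $s_0$ *shared* rows and, for each task, $t$ *private* rows. The $K$ entries of a shared row have equal magnitude. A private row is nonzero only in its own task. All nonzero entries have magnitude at least one.

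Here $s=s_0+Kt$. Whenever this class is used, we assume that $s=o(p)$ and that $t/s_0$ stays in a compact subset of $(0,\infty)$.

**Theorem 2.** *There are models in $\mathcal M(\alpha;s_0,t)$ for which the following holds. Fix a norm $\Omega$ and $v\in(0,1)$, and take any sequences $\lambda_n>0$ and $\epsilon_n\to0$. Suppose that either*

*(a) $n\le2(1-v)\psi^*\log p$, or*

*(b) $\Omega(1,\dots,1)<\alpha\sum_k\Omega(e_k)$, with $n$ arbitrary.*

*Then with high probability no solution $\hat B$ of (2) has support union $S$ and satisfies $\max_j\|\hat B_j-B_j^*\|_2\le\epsilon_n$.*

This is the notion of failure used by Wang et al. For $\Omega=\|\cdot\|_q$, case (b) reads $K^{1/q}<\alpha K$. It therefore covers the $l_1/l_2$ penalty whenever $\alpha^2>1/K$.

The second converse compares two laws for the data. Fix $\rho\in(0,1)$ and put
$$f=\lceil t/\alpha^2\rceil,\qquad m=s_0+f,\qquad T=\{1,\dots,m\},\qquad \tau^2=f(\rho^{-2}-1)+\sigma^2 .$$
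Fix $K$ disjoint blocks of size $\lfloor(p-m)/K\rfloor$ in $T^c$. Independently and uniformly, draw an $f$-subset $F$ of $T$ and a $t$-subset $U_k$ of the $k$th block for each $k$. Write $\theta=(F,U_1,\dots,U_K)$, $u_F=1_F/\sqrt f$ and $w_k=1_{U_k}/\sqrt t$. Let $\mathbb P_\theta$ be the model with
$$\Sigma^{(k)}=I+\rho\,(u_Fw_k^T+w_ku_F^T),\qquad \beta^{*(k)}=1_{T\setminus F}+\rho^{-1}\sqrt f\,w_k . \tag{4}$$

Its support union is $(T\setminus F)\cup U_1\cup\dots\cup U_K$. This set avoids $F$, so $\Sigma_{SS}^{(k)}=I$. The eigenvalues of $\Sigma^{(k)}$ lie in $[1-\rho,1+\rho]$, and $\Lambda_1=\rho\sqrt{t/f}\le\alpha$. Hence $\mathbb P_\theta\in\mathcal M(\alpha;s_0,t)$.

Let $\mathbb P$ be the average of $\mathbb P_\theta$ over $\theta$. Let $\mathbb Q$ be the model with $\Sigma^{(k)}=I$, $\beta^{*(k)}=1_T$ and noise variance $\tau^2$.

**Theorem 3.** *Fix $v\in(0,1)$. Suppose that either*

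*(a) $\log s=o(\log p)$ and $n\le2(1-v)(t+\alpha^2s_0)\log p$, or*

*(b) $s\le p^{\vartheta}$ for a fixed $\vartheta<1/2$, and $n\le(1-v)(1-2\vartheta)(t+\alpha^2s_0)\log p$.*

*If the constant $\rho$ is close enough to one, then every sequence of polynomials $G$ in the data $(X^{(k)},Y^{(k)})_{k\le K}$ of degree $D=o(s)$ satisfies*
$$|\mathrm E_{\mathbb P}G-\mathrm E_{\mathbb Q}G|\le o(1)\Big(\sqrt{\mathrm{Var}_{\mathbb P}G}+\sqrt{\mathrm{Var}_{\mathbb Q}G}\Big).$$

In the terminology of Bandeira et al. (2022), no such polynomial even weakly separates $\mathbb P$ from $\mathbb Q$. The next proposition, proved in Appendix A, links this testing problem to recovery. It also shows that the barrier is not information-theoretic.

**Proposition 1.** *(i) Suppose an estimator recovers $S$ with high probability under $\mathbb P$. Then $s+1$ further samples and one least squares fit turn it into a test of $\mathbb P$ against $\mathbb Q$ whose errors tend to zero.*

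*(ii) Fix $c,\delta>0$, and consider models in $\mathcal M(\alpha;s_0,t)$ with $\Sigma^{(k)}\succeq cI$ for all $k$, such as (4). If $n\ge\delta s\log p$, then with high probability $S$ uniquely minimizes the total residual sum of squares among all sets of $s$ variables.*

### 3.2 Implications

In the three corollaries we assume $\log s=o(\log p)$. In each of them $D_{\max}=1$ and $b_{\min}^*\ge1$, and Theorem 1 is applied with $n$ at least of order $s\log p$. Hence $\sqrt{\log p/n}\,(1+s/\sqrt n)\to0$, and some $\lambda_n$ satisfies (P1) and (P2).

**Corollary 1 (Different Covariances).** *Let $\alpha^2\ge1/K$. On $\mathcal M(\alpha;s_0,t)$, the $l_1/l_q$-regularized Lasso succeeds for $n\ge2(1+v)(t+\alpha^2s_0)\log p$, provided that $q$ is fixed below, and close enough to,*
$$q_\alpha=\frac{\log K}{\log(\alpha K)} .$$
*For $n\le2(1-v)(t+\alpha^2s_0)\log p$, both converses apply.*

*Proof.* Put $\alpha'=K^{-1/q'}$, which decreases to $\alpha$ as $q$ increases to $q_\alpha$. By (3), $\Lambda_q\le\alpha/\alpha'<1$. The nonzero entries of $Z^*$ have magnitude $\alpha'$ on shared rows and $1$ on private rows. Thus $\psi_q=t+\alpha'^2s_0$, and Theorem 1(b) applies. ∎

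For $\alpha^2<1/K$, (3) gives $\Lambda_2<1$. The $l_1/l_2$ penalty then attains $2\psi^*\log p$, which is optimal among row norms by Theorem 2.

**Corollary 2 (Equal Covariances).** *For any $\alpha<1$, on the models in $\mathcal M(\alpha;s_0,t)$ with equal covariances, the $l_1/l_2$-regularized Lasso succeeds for $n\ge2(1+v)(t+s_0/K)\log p$.*

*Proof.* Here $\Lambda_2=\Lambda_1\le\alpha$ and $\psi_2=t+s_0/K$. ∎

For comparison, Theorem 1(b) with $K=1$ shows that the Lasso solves each task alone above $2(t+s_0)\log p$ samples. Take $K=100$, $\alpha=1/2$ and $t=s_0/100$. With equal covariances, joint recovery divides this sample size by about $50$. With different covariances the guaranteed factor is about $3.9$, and it is approached as $q$ increases to $1.177\ldots$

Call $B^*$ *balanced* if the multiset of vectors $(|B^*_{ak}|/\|B_a^*\|_2)_{k\le K}$, $a\in S$, is invariant under a cyclic shift of the tasks. When $\Sigma_{SS}^{(k)}=I$, such matrices have the smallest possible value $\psi_2=s/K$.

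**Corollary 3 (Balanced Regression Matrices).** *Consider all balanced $B^*$ with $b^*_{\min}\ge1$, with covariances as in $\mathcal M(\alpha;s_0,t)$. For every $\alpha\in(0,1)$, the worst-case threshold is*
$$n=2\max\{\alpha^2,1/K\}\,s\log p .$$
*Above $1+v$ times this value, an $l_1/l_q$-regularized Lasso succeeds. Below $1-v$ times this value, both converses apply to a subclass.*

*Proof.* The columns of $Z^*$ have equal norms. Since $\|Z_a^*\|_{q'}=1$, we have $\|Z_a^*\|_2^2\le K^{1-2/q'}$, and so $\psi_q\le K^{-2/q'}s$. Choose $q$ as in Corollary 1, or $q=2$ if $\alpha^2<1/K$.

Conversely, the models in $\mathcal M(\alpha;s_0,t)$ are balanced. The ratio $(t+\alpha^2s_0)/s$ approaches $\alpha^2$ for small $t/s_0$ and $1/K$ for large $t/s_0$. ∎

In particular, an arbitrarily small fixed proportion of private variables is enough to cap the gain at $\alpha^{-2}$.

**Remark 1.** For polynomial sparsity, choose $q$ with $K^{-1/q'}=\max\{K^{-1/2},2\alpha/(1+\alpha)\}$. Then $\gamma\ge(1-\alpha)/2$ and $\psi_q\le4\psi^*$. For $\alpha^2\ge1/K$, Theorems 1(a) and 3(b) therefore match up to a factor that does not depend on $K$.

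## 4. Proof of Theorem 1

We use the primal-dual witness method of Wainwright (2009), in the form developed by Obozinski et al. (2011) and Wang et al. (2013).

Let $\hat B_S$ solve (2) with the rows outside $S$ set to zero, and let $r_k$ be its residual in task $k$. The loss is strictly convex in the fitted values, so the residuals are determined by $(X_S^{(1:K)},W^{(1:K)})$. Define
$$\hat Z_{jk}=\frac{X_j^{(k)T}r_k}{n\lambda_n}\quad(j\le p),\qquad M_k=\frac{\|r_k\|_2^2}{n^2\lambda_n^2}.$$
For $a\in S$, the row $\hat Z_a$ is a subgradient of $\Omega$ at $\hat B_a$. For $j\in S^c$, regressing $X_j^{(k)}$ on $X_S^{(k)}$ in the population gives
$$\hat Z_{jk}=A_j^{(k)}\hat Z_{Sk}+\sqrt{\nu_{jk}M_k}\;g_{jk}. \tag{5}$$
Here $\nu_{jk}\le1$ is a conditional variance, and $g_j\sim\mathcal N(0,I_K)$ is independent of $(X_S^{(1:K)},W^{(1:K)})$. These statements hold for every norm $\Omega$. We now take $\Omega=\|\cdot\|_q$.

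*Analysis of the rows in $S$.* Since $q'\ge2$, we have $\|Z_a^*\|_2\ge1$. Thus $\psi_q\ge s/(KC_{\max})$, and $s/n\to0$.

The singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence $\hat\Sigma_k=X_S^{(k)T}X_S^{(k)}/n$ satisfies
$$\|\hat\Sigma_k^{-1}-(\Sigma_{SS}^{(k)})^{-1}\|_{\rm op}=O_P(\sqrt{s/n}). \tag{6}$$
By the definition of $\hat Z$,
$$\hat\beta_S^{(k)}-\beta_S^{*(k)}=\hat\Sigma_k^{-1}X_S^{(k)T}W^{(k)}/n-\lambda_n\hat\Sigma_k^{-1}\hat Z_{Sk}. \tag{7}$$

Given the design, the first term has Gaussian entries of variance $O_P(1/n)$. Its maximum is $O_P(\sqrt{\log p/n})=o_P(\lambda_n)$, by (P1). Since $\|\hat Z_{Sk}\|_\infty\le1$, (6) bounds every entry of the second term by $\lambda_n(D_{\max}+O_P(s/\sqrt n))$. So (P2) gives
$$\max_{a\in S}\|\hat B_a-B_a^*\|_2=o_P(b_{\min}^*).$$
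In particular, with high probability no row in $S$ vanishes.

*Evaluation of $M_k$.* The gradient of $\|\cdot\|_q$ is homogeneous of degree zero and uniformly continuous near the unit sphere. Therefore $\max_{a\in S}\|\hat Z_a-Z_a^*\|_2=o_P(1)$.

Let $\Pi_k$ be the projection onto the column space of $X_S^{(k)}$. By (7),
$$r_k=(I-\Pi_k)W^{(k)}+\lambda_nX_S^{(k)}\hat\Sigma_k^{-1}\hat Z_{Sk},$$
and the two terms are orthogonal. Using (6) and (P1), we obtain
$$M_k\le\frac{\hat Z_{Sk}^T\hat\Sigma_k^{-1}\hat Z_{Sk}}n+\frac{\|W^{(k)}\|_2^2}{n^2\lambda_n^2}\le(1+o_P(1))\frac{\psi_q}{n}+o_P\Big(\frac1{\log p}\Big). \tag{8}$$

*Analysis of the rows in $S^c$.* Write (5) as $\hat Z_j=T_{j1}+T_{j2}$. The rows of $\hat Z_S$ lie in the unit ball of $l_{q'}$. So for $\|u\|_q=1$, Hölder's inequality gives
$$u^TT_{j1}=\sum_{a\in S}\sum_ku_kA^{(k)}_{ja}\hat Z_{ak}\le\Lambda_q .$$
Hence $\|T_{j1}\|_{q'}\le1-\gamma$.

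Next, $\|T_{j2}\|_{q'}^2\le\|T_{j2}\|_2^2\le\|g_j\|_2^2\max_kM_k$. A union bound on $\chi^2_K$ tails gives $\max_j\|g_j\|_2^2\le(2+o_P(1))\log p$. In case (a), (8) yields $\max_j\|T_{j2}\|_{q'}\le\gamma/\sqrt{1+v}+o_P(1)$. So with high probability
$$\max_{j\in S^c}\|\hat Z_j\|_{q'}<1. \tag{9}$$

In case (b), we show that the two terms are never large together. Let $\mathcal J=\{j\in S^c:\max_k\|A_j^{(k)}\|_1>1/s\}$. Since
$$\sum_j\|A_j^{(k)}\|_1^2\le s^2\|A^{(k)}\|_{\rm op}^2=O(s^2),$$
we have $|\mathcal J|=O(s^4)=p^{o(1)}$. Thus $\max_{j\in\mathcal J}\|g_j\|_2^2=o_P(\log p)$, and $T_{j2}=o_P(1)$ uniformly on $\mathcal J$. Off $\mathcal J$, we have $\|T_{j1}\|_{q'}\le K/s$ and $\|T_{j2}\|_{q'}\le1/\sqrt{1+v}+o_P(1)$ uniformly. So (9) holds again.

By (9), $(\hat B_S,0)$ satisfies the optimality conditions of (2). Every solution has the same residuals, hence the same $\hat Z$, and so vanishes on $S^c$. Each $X_S^{(k)}$ has full column rank, so the solution is unique. ∎

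## 5. Proof of Theorem 2

Set all nonzero coefficients equal to one. Choose $j_0\notin S$ and, for each task $k$, a private row $a_k$ of that task. Let $\Sigma^{(k)}$ be the identity, except that its entries $(j_0,a_k)$ and $(a_k,j_0)$ equal $\alpha$. This model lies in $\mathcal M(\alpha;s_0,t)$.

We keep the notation of (5), and fix $\delta>0$ with $(2-\delta)/(2-2v)>1+\delta$. For $j\notin S\cup\{j_0\}$ we have $\hat Z_{jk}=\sqrt{M_k}\,g_{jk}$, and the vectors $g_j$ are i.i.d. With high probability,
$$\max_{j\notin S\cup\{j_0\}} g_j^Tx\ge\sqrt{(2-\delta)\log p}\;\|x\|_2\qquad\text{for all }x\in\mathbb R^K.$$
Indeed, at each point of a fixed finite net of the sphere the maximum is $(1+o_P(1))\sqrt{2\log p}$. The bound extends from a fine enough net because $\max_j\|g_j\|_2\le2\sqrt{\log p}$ with high probability.

With high probability we also have $\|g_{j_0}\|_2\le(\log p)^{1/4}$, and $\|X_S^{(k)}\|_{\rm op}\le\sqrt n+2\sqrt s$ for all $k$. We work on these events, and suppose that a solution with both stated properties exists. It solves the restricted problem, so its residuals are the $r_k$. Optimality then gives $\hat Z_j^Tu\le\Omega(u)$ for all $j$ and $u$.

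*The uncorrelated variables.* It follows that
$$\Omega(u)^2\ge(2-\delta)\log p\,\sum_kM_ku_k^2\qquad\text{for all }u. \tag{10}$$
In particular, $M_k=O(1/\log p)$.

*The correlated variable.* For $a\in S$ we have $\hat Z_a^T\hat B_a=\Omega(\hat B_a)$, so
$$\hat Z_a^TB_a^*\ge\Omega(B_a^*)-2\Omega(\hat B_a-B_a^*).$$
Put $\omega_k=\Omega(e_k)$. Uniformly in $a$, private rows of task $k$ therefore have $\hat Z_{ak}\ge\omega_k-o(1)$, and shared rows have $\sum_k\hat Z_{ak}\ge\Omega(1,\dots,1)-o(1)$.

By (5), $\hat Z_{j_0k}=\alpha\hat Z_{a_kk}+o(1)$. Hence
$$\Omega(1,\dots,1)\ge\sum_k\hat Z_{j_0k}\ge\alpha\sum_k\omega_k-o(1). \tag{11}$$
In case (b) this is a contradiction.

*Case (a).* We have $\|\hat Z_{Sk}\|_2^2\le(\sqrt n+2\sqrt s)^2M_k$ and $s=o(\psi^*\log p)$. So for large $p$, (10) gives
$$\Omega(u)^2\ge\frac{1+\delta}{\psi^*}\sum_k\|\hat Z_{Sk}\|_2^2\,u_k^2\qquad\text{for all }u. \tag{12}$$

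Suppose first that $\alpha^2\ge1/K$. By (11), there is a task $k$ in which the average of $\hat Z_{ak}$ over the shared rows is at least $\alpha\omega_k-o(1)$. For this task,
$$\|\hat Z_{Sk}\|_2^2\ge(1-o(1))\,\omega_k^2\,(t+\alpha^2s_0),$$
which contradicts (12) at $u=e_k$.

Suppose next that $\alpha^2<1/K$, so that $\psi^*=s/K$. Apply the Cauchy–Schwarz inequality to $\Omega(\hat B_a)=\hat Z_a^T\hat B_a$, and use (12) at $u=\hat B_a\ne0$. This gives
$$\sum_k\frac{\hat Z_{ak}^2}{\|\hat Z_{Sk}\|_2^2}\ge\frac{(1+\delta)K}{s},$$
where zero columns are omitted. Summing over $a\in S$ gives $K\ge(1+\delta)K$, a contradiction. ∎

## 6. Proof of Theorem 3

A direct second moment calculation would lose a factor of two in $n$. We therefore rotate the samples so that the information in the known direction falls into a single row per task. That row is handled by truncation, with no restriction on the degree. The degree bound is used only for the other rows.

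*Change of variables.* For one observation $(x,y)$ of task $k$, let
$$\xi=\big(x_T,\ (y-1_T^Tx)/\tau\big)\in\mathbb R^{m+1},\qquad\zeta=x_{T^c}.$$
Under $\mathbb Q$, the vector $(\xi,\zeta)$ is standard Gaussian. Under $\mathbb P_\theta$,
$$y-1_T^Tx=\sqrt f\,(\rho^{-1}w_k^Tx-u_F^Tx)+\text{noise}.$$
This variable has variance $\tau^2$, is uncorrelated with $x_T$, and has covariance $\sqrt f(\rho^{-1}-\rho)w_k$ with $\zeta$. So $\xi$ and $\zeta$ are each standard Gaussian, and
$$\mathrm E\,\xi\zeta^T=(\rho u_F,\,c_0)\,w_k^T,\qquad c_0^2=(1-\rho^2)(1-\sigma^2/\tau^2).$$

Let $\phi=f/m$, which is bounded away from $0$ and $1$. Write $u_F=\sqrt{\phi/m}\;1_T+\sqrt{1-\phi}\;\bar u$, where $\bar u$ is a unit vector orthogonal to $1_T$. Then
$$(\rho u_F,c_0)=\sqrt\kappa\,e_0+c_1(\bar u,0),\qquad\kappa=\rho^2\phi+c_0^2,\qquad c_1=\rho\sqrt{1-\phi}.$$
The unit vector $e_0$ is orthogonal to $(\bar u,0)$ and does not depend on $\theta$. We record that
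$$\kappa\le\phi+1-\rho^2,\qquad 1-\kappa-c_1^2=\frac{(1-\rho^2)\sigma^2}{\tau^2}\asymp\frac1s,\qquad\frac t\phi=(1+o(1))(t+\alpha^2s_0). \tag{13}$$
Split $\xi$ into $h=e_0^T\xi$ and its component $\eta$ orthogonal to $e_0$. From now on, $\bar u$ and $w_k$ are regarded as orthogonal vectors in the space of $(\eta,\zeta)$.

*Rotation of the samples.* Let $h_k\in\mathbb R^n$ collect the values of $h$ in task $k$. The vectors $\mathbf h=(h_1,\dots,h_K)$ have the same law under $\mathbb Q$ and under every $\mathbb P_\theta$. Condition on $\mathbf h$. In task $k$, mix the $n$ rows $(\eta_i,\zeta_i)$ by an orthogonal matrix that depends only on $h_k$ and has first row $h_k^T/\|h_k\|_2$.

The rotated rows are independent and Gaussian. Under $\mathbb Q$ they are standard. Under $\mathbb P_\theta$ they have covariance $I+\Delta_k$, where
$$\Delta_k=c_1(\bar uw_k^T+w_k\bar u^T)-\kappa w_kw_k^T .$$
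Their means vanish, except that the $\zeta$-part of the first row has mean $\mu_k1_{U_k}$, with $\mu_k=\|h_k\|_2\sqrt{\kappa/t}$. We call the $K$ first rows the *head*, and the remaining rows the *tail*. Given $\mathbf h$ and the head, $G$ is a polynomial of degree at most $D$ in the tail.

*Truncation.* Let $\mathcal H$ be the event that $\max_k\mu_k\le\bar\mu$, where
$$\bar\mu^2=\begin{cases}2(1-v/2)\log p&\text{in case (a)},\\ (1-v/2)(1-2\vartheta)\log p&\text{in case (b)}.\end{cases}$$
Since $\|h_k\|_2^2\sim\chi_n^2$, (13) shows that $\mathbb Q(\mathcal H)\to1$ if $\rho$ is close enough to one. Fix such a $\rho$.

Let $g^{(k)}$ be the $\zeta$-part of the head in task $k$, and put $z_k=(w_k^Tg^{(k)}-\mu_k\sqrt t)/\sqrt{1-\kappa}$. Define
$$\mathcal A_\theta=\Big\{g^{(k)}_a\le\mu_k+2\sqrt{\log s}\ \text{ and }\ z_k^2\le\sqrt{\log p}\ \text{ for all }k\text{ and }a\in U_k\Big\}.$$
Under $\mathbb P_\theta(\cdot\mid\mathbf h)$, the variables $g_a^{(k)}-\mu_k$ and $z_k$ are centered Gaussians of variance at most one. Their joint law does not depend on $(\theta,\mathbf h)$. So $\pi=\mathbb P_\theta(\mathcal A_\theta\mid\mathbf h)$ does not depend on $(\theta,\mathbf h)$, and $\pi\to1$.

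Let $\mathbb P'$ be the law of the data after the joint law of $\theta$ and the data is conditioned on $\mathcal H\cap\mathcal A_\theta$. This event has probability tending to one. The Cauchy–Schwarz inequality therefore gives
$$|\mathrm E_{\mathbb P'}G-\mathrm E_{\mathbb P}G|\le o(1)\sqrt{\mathrm{Var}_{\mathbb P}G}. \tag{14}$$

*Reduction to pairs.* Let $\ell_\theta$ be the likelihood ratio of the head given $\mathbf h$. Let $L_\theta$ be the unique polynomial of degree at most $D$ in the tail such that $\mathrm E_{\mathbb Q}[L_\theta\,P]=\mathrm E_{\mathbb P_\theta}P$ for all such polynomials $P$. Set
$$\Phi=\frac{1_{\mathcal H}}{\pi\,\mathbb Q(\mathcal H)}\ \mathrm E_\theta\big[\ell_\theta1_{\mathcal A_\theta}L_\theta\big].$$
The head and the tail are independent given $(\theta,\mathbf h)$. Hence $\mathrm E_{\mathbb P'}G=\mathrm E_{\mathbb Q}[\Phi G]$ and $\mathrm E_{\mathbb Q}\Phi=1$. By (14) and the Cauchy–Schwarz inequality, it remains to prove that $\mathrm E_{\mathbb Q}\Phi^2\le1+o(1)$.

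Let $\theta'$ be an independent copy of $\theta$. It suffices to show, uniformly over $\mathbf h\in\mathcal H$, that
$$\mathrm E_{\theta,\theta'}[I_1I_2]\le1+o(1), \tag{15}$$
where
$$I_1=\mathrm E_{\mathbb Q}\big[\ell_\theta\ell_{\theta'}1_{\mathcal A_\theta\cap\mathcal A_{\theta'}}\mid\mathbf h\big],\qquad I_2=\mathrm E_{\mathbb Q}[L_\theta L_{\theta'}].$$
Define the overlaps
$$J_k=|U_k\cap U_k'|,\qquad J=\sum_kJ_k,\qquad R=\bar u^T\bar u'=\frac{|F\cap F'|/f-\phi}{1-\phi}.$$
Let $\epsilon\in(0,1/(4K))$ be a constant, to be chosen below. Call the pair $(\theta,\theta')$ *typical* if $J/t+|R|\le\epsilon$.

*Evaluation of $I_1$.* The expectation factors over tasks, so we work in one task and write its head as $(\eta,g)$.

Suppose first that $J=0$, so that $w_k\perp w_k'$. Given $\eta$, the two likelihood ratios are functions of the independent variables $w_k^Tg$ and $w_k'^Tg$. Each has conditional mean one, because $\eta$ is standard Gaussian under all the laws. Hence $0\le I_1\le1$.

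For general $J$, we factor each likelihood ratio into that of $g$ and that of $\eta$ given $g$. With $x=w_k^Tg$, the first factor is
$$\frac1{\sqrt{1-\kappa}}\exp\Big(\frac{x^2}2-\frac{(x-\mu_k\sqrt t)^2}{2(1-\kappa)}\Big)\le\frac1{c_1}\prod_{a\in U_k}e^{\mu_kg_a-\mu_k^2/2}. \tag{16}$$

Given $g$, the variable $\bar u^T\eta$ is $\mathcal N(rz_k,1-r^2)$, where $r=c_1/\sqrt{1-\kappa}<1$. The other directions of $\eta$ remain independent and standard. We use Mehler's formula for the orthonormal Hermite polynomials $H_d$: for $|\varrho|<1$,
$$\sum_{d\ge0}\varrho^dH_d(z)H_d(z')=\frac1{\sqrt{1-\varrho^2}}\exp\Big(\frac{2\varrho zz'-\varrho^2(z^2+z'^2)}{2(1-\varrho^2)}\Big)\le\frac{e^{(z^2+z'^2)/4}}{\sqrt{1-\varrho^2}} .$$
By this formula the second factor equals $\sum_dr^dH_d(z_k)H_d(\bar u^T\eta)$. The product of the second factors for $\theta$ and $\theta'$ therefore integrates over $\eta$ to
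$$\sum_d(r^2R)^dH_d(z_k)H_d(z_k').$$
On $\mathcal A_\theta\cap\mathcal A_{\theta'}$ this is at most $p^{o(1)}(1-r^4R^2)^{-1/2}$. The last factor is at most $2$ for typical pairs. By (13) it is $O(\sqrt s)$ for all pairs.

It remains to integrate the product of the two bounds (16) over $g$. A coordinate outside $U_k\cap U_k'$ contributes at most one. A coordinate inside contributes at most
$$\mathrm E_{\mathbb Q}\big[e^{2\mu_kg_a-\mu_k^2}\,1\{g_a\le\mu_k+2\sqrt{\log s}\}\big]\le\Gamma:=\min\big\{e^{\bar\mu^2},\ e^{\bar\mu^2/2+2\bar\mu\sqrt{\log s}}\big\}.$$
The first bound in $\Gamma$ drops the indicator. The second uses it to bound one of the two factors $e^{\mu_kg_a-\mu_k^2/2}$. Altogether,
$$I_1\le p^{o(1)}\,\Gamma^J\times\begin{cases}1&\text{for typical pairs},\\ e^{o(s)}&\text{for all pairs}.\end{cases} \tag{17}$$

*Evaluation of $I_2$.* We use the following standard identity, proved in Appendix B.

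**Lemma 1.** *$I_2$ is the sum of the coefficients of $x^d$, $0\le d\le D/2$, in the power series of $\prod_k\det(I-x\Delta_k\Delta_k')^{-(n-1)/2}$.*

Let $b_k=w_k^Tw_k'=J_k/t$. The nonzero eigenvalues of $\Delta_k\Delta_k'$ are the squares of the nonzero eigenvalues of
$$\begin{pmatrix}0&c_1\\c_1&-\kappa\end{pmatrix}\begin{pmatrix}R&0\\0&b_k\end{pmatrix}.$$
This matrix has trace $-\kappa b_k$ and determinant $-c_1^2Rb_k$, so its eigenvalues have modulus at most $b_k+\sqrt{|R|b_k}$. Thus $\Delta_k\Delta_k'$ has at most two nonzero eigenvalues, each of modulus at most $2b_k(b_k+|R|)$. In particular, $I_2=1$ when $J=0$.

Put $V=2(J/t)(J/t+|R|)$, so that $\sum_k2b_k(b_k+|R|)\le V$. Expanding the logarithms of the determinants shows that the series in Lemma 1 is dominated, coefficient by coefficient, by
$$\exp\Big(n\sum_{d\ge1}\frac{(xV)^d}d\Big)=(1-xV)^{-n}.$$
For any $x\in(0,1]$ with $xV\le1/2$, we conclude that $|I_2|\le x^{-D}e^{2nxV}$.

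Take $x=1$ for typical pairs, and $x=\epsilon/(K+1)$ otherwise. In both cases $xV\le2\epsilon J/t\le1/2$. There is a constant $C$, independent of $\epsilon$, with $n/t\le C\log p$. Since $D=o(s)$,
$$|I_2|\le p^{4C\epsilon J}\times\begin{cases}1&\text{for typical pairs},\\ e^{o(s)}&\text{for all pairs}.\end{cases} \tag{18}$$

*Summation over the overlaps.* The variables $J$ and $R$ are independent. Hoeffding's inequality for sampling without replacement gives
$$\Pr(|R|>\epsilon/2)\le2e^{-f\epsilon^2(1-\phi)^2/2},$$
which is exponentially small in $s$. For large $p$ each block has at least $p/(2K)$ elements, so
$$\Pr(J=j)\le\binom{Kt}{j}\Big(\frac{2Kt}p\Big)^j\le\Big(\frac{2s^2}p\Big)^j .$$

In case (a), the second bound in $\Gamma$ is $p^{1-v/2+o(1)}$. In case (b), the first is $p^{(1-v/2)(1-2\vartheta)}$. In either case there is a constant $\delta>0$ with $2s^2\Gamma/p\le p^{-\delta}$ for large $p$. Choose $\epsilon$ so that $4C\epsilon\le\delta/2$.

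A pair that is not typical has $J>\epsilon t/2$ or $|R|>\epsilon/2$. Since $t\asymp s$, (17) and (18) give
$$\mathrm E\big[I_1|I_2|\,1\{J\ge1\}\big]\le p^{o(1)}\sum_{j\ge1}p^{-\delta j/2}\Big(1+e^{o(s)}\Pr(|R|>\epsilon/2)+e^{o(s)}1\{j>\epsilon t/2\}\Big)\to0 .$$
The pairs with $J=0$ contribute at most one. This proves (15), and with it the theorem. ∎

## 7. Conclusions

We have determined how much $K$ regressions can gain from one another when each is only known to be solvable by the Lasso. With equal covariances the full factor $K$ is available. With different covariances the worst-case factor is $\min\{K,\alpha^{-2}\}$. An $l_1/l_q$ penalty attains it, and the converses for row norms and for low-degree polynomials match it.

Three cases remain open: growing $K$, the exact constant for polynomial sparsity, and the low-degree threshold for a prescribed ratio $t/s_0$ when $\alpha^2<1/K$.

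## Appendix A. Proof of Proposition 1

(i) Let $\hat S$ be the estimate, and declare $\mathbb Q$ if $|\hat S|\ne s$. Otherwise, regress $s+1$ new responses of task 1 on the variables in $\hat S$. Under $\mathbb P$, when $\hat S=S$, the residual sum of squares has law $\sigma^2\chi_1^2$. Under $\mathbb Q$, given $\hat S$, it has law $\nu\chi_1^2$ with $\nu\ge\tau^2\asymp s$. Declaring $\mathbb P$ when it is below $\sqrt s$ makes both errors tend to zero.

(ii) Let $|S'|=s$ and $d=|S\setminus S'|$. The residual sum of squares of task $k$ on $S'$ has law $\nu_k\chi^2_{n-s}$, where $\nu_k$ is the conditional variance of the response given the variables in $S'$. We have $\nu_k\ge\sigma^2+c\|\beta^{*(k)}_{S\setminus S'}\|_2^2$, so $\sum_k\nu_k\ge K\sigma^2+cd$.

With high probability, the total for $S$ lies below the level $(K\sigma^2+c/2)(n-s)$. For $d\ge1$, concentration of $\chi^2$ variables shows that the total for $S'$ lies below this level with probability at most $Ke^{-c'n}$. This probability is also at most $(C'/d)^{(n-s)/2}$, because some $\nu_k\ge cd/K$ and $\Pr(\chi_N^2\le xN)\le(ex)^{N/2}$. Here $c'$ and $C'$ are positive constants.

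For any constant $d_0$, a union bound over $S'\neq S$ gives failure probability at most
$$o(1)+d_0p^{2d_0}Ke^{-c'n}+p^s(C'/d_0)^{(n-s)/2}.$$
Since $n\ge\delta s\log p$, this tends to zero when $d_0$ is large enough. ∎

## Appendix B. Proof of Lemma 1

Stack the tail into one vector $N$. Under $\mathbb P_\theta$ it has law $\mathcal N(0,I+\Delta)$, where $\Delta$ is block diagonal with $n-1$ copies of each $\Delta_k$. The generating function of the Hermite polynomials has mean
$$\mathrm E\,e^{y^TN-\|y\|_2^2/2}=e^{y^T\Delta y/2}.$$
So an orthonormal Hermite polynomial of odd total degree has mean zero. The mean of one of degree $2d$ is a homogeneous polynomial of degree $d$ in $\Delta$.

Let $a_d(\Delta,\Delta')$ be the sum, over the orthonormal Hermite polynomials of degree $2d$, of the products of their means under $\Delta$ and $\Delta'$. These means are the Hermite coefficients of $L_\theta$ and $L_{\theta'}$, so $I_2=\sum_{d\le D/2}a_d(\Delta,\Delta')$.

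For small $x>0$, the likelihood ratios of $\mathcal N(0,I+\sqrt x\,\Delta)$ and $\mathcal N(0,I+\sqrt x\,\Delta')$ with respect to $\mathcal N(0,I)$ are square integrable. By Parseval's identity, their inner product is $\sum_da_d(\Delta,\Delta')x^d$. By Gaussian integration, it is $\det(I-x\Delta\Delta')^{-1/2}$. Comparing coefficients proves the lemma. ∎
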